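# A Square-Root Law for Factored Filtering of Reversible Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly the matrix exponential destroys a factored belief. Consider a continuous-time Markov system with local interactions, whose variables lie in layers of width $w$. A tensor train that approximates its distribution at time $t$ in total variation can require rank $\exp\Omega(wt)$. We prove that detailed balance lowers this to $\exp\tilde O(w\sqrt t)$, at any coupling strength and with no mixing assumption. With $k\le t$ sensor readings per variable, the exponent becomes $w\sqrt{(1+k)t}$. With arbitrary point and interval evidence of probability at least $e^{-S}$, where $S\le wt^2$, it becomes $w\sqrt t+(w^2tS)^{1/3}$. A deterministic algorithm computes the belief within the same bounds. All three exponents are optimal up to logarithmic factors.

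## 1 Reversible Continuous-Time Systems

To filter a continuous-time Markov system is to compute the distribution of its current state given the evidence so far. Between observations this is the product $pe^{Qt}$ of a row vector and a matrix exponential. The rate matrix $Q$ may have a short description, such as a continuous time Bayesian network (CTBN) (Nodelman et al., 2002), but $pe^{Qt}$ has exponentially many entries.

Celikkaya, Shelton and Lam (2011) observe that the exponential does not preserve the structure of $Q$. They therefore project onto products of marginals at each step of a uniformization series. Their error bound contains a projection term that further computation does not remove. This leaves the underlying question open. If the error must be small, how large does a factored representation have to be, and how does its size depend on the elapsed time and on the evidence? We answer this question for reversible systems.

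### 1.1 Parameterization

The variables take finitely many values and are divided into layers $0,\dots,L-1$, each containing at most $w$ variables. *Bond* $j$ joins layers $j$ and $j+1$. The rate matrix is a sum $Q=\sum_gQ_g$ of rate matrices, which we call *terms*. Each term belongs to one bond. It reads and changes only a set $A_g$ of variables in the two layers of that bond. A bond has at most $w$ terms, and time is scaled so that each term has exit rates at most 1. We write $n=wL$.

We call the system *reversible* if there are a distribution $\pi$ and a number $b\ge1$ such that

$$\pi(x)Q_g(x,y)=\pi(y)Q_g(y,x),\qquad \pi(x_A\mid x_{A^c})\ge e^{-b} \tag{1}$$

for all $g,x,y$, and for every $A$ that is a single variable or one of the sets $A_g$. Such a set has at most $e^b$ joint values. Rates may be zero, and the process need not be irreducible.

In a CTBN there is one term per variable, and $A_g$ consists of that variable and its parents. The first condition in (1) is then ordinary detailed balance. Terms that change several variables at once, as in Petri nets, are also allowed.

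**Example.** *Our running example is the heat-bath Ising network on a $D\times D$ torus with undirected edges, at any fixed temperature. Group the columns by their distance from a fixed column, and merge these groups in pairs. This gives $w=O(D)$ and $b=O(1)$. For a ring the same construction gives $w=O(1)$.*

### 1.2 Evidence

The initial distribution $p$ is a product of marginals, possibly deterministic. Fix times $0=t_0\le\dots\le t_\nu=t$, with $t\ge1$. At each $t_i$ the current vector is multiplied entrywise by a *likelihood factor*, which is a function of one variable with values in $[0,1]$. Repeated times allow simultaneous observations.

Between two such times, interval evidence may state that certain variables do not change. We then set to zero the off-diagonal entries of each term that would change those variables, and keep the diagonal. We call the result a *killed* term. It still satisfies detailed balance, and its exponential is entrywise at most that of the original term. For every term, killed or not, $I+Q_g$ is substochastic and the eigenvalues of $Q_g$ lie in $[-2,0]$.

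Let $u$ be the resulting vector at time $t$. The probability of the evidence is $\|u\|_1$, and the belief is $p'=u/\|u\|_1$.

### 1.3 Rank of a Belief

Order the variables layer by layer. A *tensor train of rank $R$* (Oseledets, 2011) is a vector of the form

$$v(x)=G_1(x_1)G_2(x_2)G_3(x_3)\cdots,$$

where the factors are real matrices with at most $R$ rows and columns, the first being a row and the last a column. A product of marginals has rank 1. A mixture of $R$ such products has rank at most $R$, and so does a vector with $R$ nonzero entries. Marginals of a tensor train can be computed in time polynomial in its size.

The table gives the worst-case value of $\ln R$ needed to approximate $p'$ in $\ell_1$.

| System and evidence | $\ln R$ | Theorems |
|---|---|---|
| Not reversible, no evidence | $\Omega(wt)$ | 10 |
| Reversible, no evidence | $\tilde\Theta(w\sqrt t)$ | 7, 10 |
| Reversible, any evidence of probability $\ge e^{-S}$, with $S\le wt^2$ | $\tilde\Theta\big(w\sqrt t+(w^2tS)^{1/3}\big)$ | 7, 10 |
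| Reversible, $k\le t$ readings per variable drawn from the model | $\tilde\Theta\big(w\sqrt{(1+k)t}\big)$ | 8, 11 |

A tilde hides a constant times a fixed power of $b+\ln(n\nu t(2+S)/\varepsilon)$, where $\varepsilon$ is the accuracy. Running times count real arithmetic operations. The exponential of a single term is charged $e^{O(b)}$ operations.

## 2 Matrix Exponential Approximations

Low-rank tensors are an established numerical tool for large Markov systems (Kazeev et al., 2014; Georg et al., 2020), and Gelß et al. (2026) study tensor-train approximability for linear nearest-neighbor systems. The standard general bound counts interactions across a cut. About $wt$ uniformization events occur on a bond by time $t$, and fixing them separates the two sides. This gives $\ln R=\tilde O(wt)$; see Osborne (2006) for the quantum analogue. We know of no earlier $\ell_1$ bound with a smaller power of $t$ for general reversible systems.

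Square-root savings from Chebyshev polynomials are classical for reversible chains (Carne, 1985). Arad et al. (2013) turn low degree into low rank by selecting, for each monomial, a cut that it rarely crosses. We use both ideas. Building on the second, Kuwahara et al. (2021) approximate $e^{-tH}$, for a local Hermitian $H$ on a line, with $\ln R$ of order $t^{2/3}+\sqrt{t\ln(n/\varepsilon)}$ up to logarithms. This is the closest result to ours, but its error is measured in Schatten norms. Converting it directly to $\ell_1$ from a deterministic start requires $\varepsilon=e^{-\Theta(n)}$. The exponent is then $\sqrt{tn}$, which is no better than $\min(t,n)$.

Our main tool removes this conversion loss. We use an iterated norm, in the sense of Benedek and Panzone (1961), whose exponent is 2 near a cut and falls gradually to 1. Detailed balance makes the cost of this variation quadratic in its slope. The effect is related to the diffusive flow of entropy found by Fritz (1990).

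## 3 Windowed Expansion

We first replace the exponential by a product of local factors. We then truncate this product separately in each of a sequence of windows.

### 3.1 Product Formula

Fix $0<\eta\le1/2$ and $S\ge0$, and set

$$d_0=\lceil 2nt+S+\ln(1/\eta)\rceil,\qquad N=\lceil d_0^2/\eta\rceil .$$

On each interval $[t_{i-1},t_i]$, replace the matrix exponential by $\big(\prod_ge^{\tau Q_g}\big)^N$, where $\tau=(t_i-t_{i-1})/N$. Let $\bar u$ be the resulting vector.

**Lemma 1.** $\|u-\bar u\|_1\le2\eta\|u\|_1+2\eta e^{-S}$.

*Proof.* Uniformize both expressions by expanding them in words in the substochastic matrices $I+Q_g$. In both expansions the weights of the words form a probability distribution. The total word length is Poisson with mean at most $nt$. Words longer than $d_0$ therefore have total weight at most $e^{(e-1)nt-d_0}\le\eta e^{-S}$.

Consider a word of length $d$ on one interval. Apart from a common exponential factor, its exact weight is $(N\tau)^d/d!$. Its weight in the product formula lies between $\binom Nd\tau^d$ and $\binom{N+d-1}d\tau^d$, by counting strictly and weakly increasing assignments of letters to the $N$ steps. For words of total length at most $d_0$, the ratio of the two weights thus lies in $[1-\eta,e^\eta]$. All words contribute nonnegative vectors, so these words cause an error of at most $2\eta\|u\|_1$. ∎

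### 3.2 Truncation in Windows

Fix an integer $\ell\ge b$, and let $W=\lfloor(L-1)/(3\ell)\rfloor$. *Window* $a\in\{1,\dots,W\}$ consists of the layers $3\ell(a-1)+i$ for $0\le i\le3\ell$. Its middle $\ell$ bonds form its *core*.

In the product defining $\bar u$, replace $e^{\tau Q_g}$ by $e^{z_a\tau Q_g}$ for every term in the core of window $a$. Call the resulting vector $F(z_1,\dots,z_W)$, so that $F(1,\dots,1)=\bar u$. Diagonalizing each factor shows that $F$ is a finite linear combination, with vector coefficients, of functions

$$\prod_ae^{-z_ax_a},\qquad 0\le x_a\le T:=2w\ell t. \tag{2}$$

We use the following fact (Sachdeva and Vishnoi, 2014, Theorem 4.1). For $0<\delta\le1/2$, there is an explicit polynomial of degree $O\big(\sqrt{T\ln(1/\delta)}+\ln(1/\delta)\big)$ that is within $\delta$ of $e^{-x}$ on $[0,T]$. Its coefficients can be computed in time polynomial in $T$ and $\ln(1/\delta)$.

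**Lemma 2.** *For $B\ge\ln(2T)$, there are a real polynomial $P$ of degree $K=O(\sqrt{TB}+B)$ and a function $\kappa$ with $\int|\kappa|\le e^{-B}$ such that*

$$e^{-x}-P(x)=\int_{\mathbb R}\kappa(\xi)e^{-\mathrm i\xi x}\,d\xi\qquad(0\le x\le T).$$

*Proof.* Let $P_0$ be the polynomial above for $\delta=e^{-B}/(4T^2)$, and let $P(x)=1-\int_0^xP_0$. Extend $\chi(x)=e^{-x}-P(x)$ from $[0,T]$ so that it is continuous, linear on $[-1,0]$ and on $[T,T+1]$, and zero outside $[-1,T+1]$. Then $|\chi|,|\chi'|\le T\delta$. Let $\kappa$ be its inverse Fourier transform. Cauchy–Schwarz and Plancherel give

$$\int|\kappa|\le\|\chi\|_2+\|\chi'\|_2\le4T^2\delta. \qquad ∎$$

Our approximation of $u$ is

$$\hat u=\Big[\prod_{a=1}^WP(-\partial_{z_a})\Big]F\,\Big|_{z=0}. \tag{3}$$

This operation replaces each $e^{-z_ax_a}$ in (2) by $P(x_a)$.

### 3.3 Calculating the Approximation

**Lemma 3.** *Given $P$, the vector $\hat u$ can be computed as a tensor train whose rank and construction time are at most*

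$$\exp O\Big(bw\ell+\ell\ln(K+2)+(1+K/\ell)\big(b+\ln(n\nu N)\big)\Big).$$

*Proof.* Give each core bond $j$ its own variable $\zeta_j$ in place of $z_a$. Let $F_d$ be the Taylor coefficient of $\prod_j\zeta_j^{d_j}$. If $P(x)=\sum_mP_mx^m$, put $c(m)=(-1)^mm!P_m$. Then

$$\hat u=\sum_dF_d\prod_ac\Big(\sum_{j\in\text{core }a}d_j\Big).$$

Since $c(m)=0$ for $m>K$, every contributing $d$ has a bond with $d_j\le K/\ell$ in each core. Select the first such bond.

A selected bond carries at most $w\nu N$ factors of the product. The coefficient of $\zeta_j^{d_j}$ is a sum over multisets of $d_j$ of these factors. A factor chosen $m$ times becomes $(\tau Q_g)^m/m!$, and an unchosen factor becomes the identity. Write each chosen factor as a sum of at most $e^{2b}$ Kronecker products across the bond.

Let the *label* $\lambda_a$ of window $a$ record:

- the selected bond and the multiset;
- the Kronecker product used for each chosen factor;
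- the total degrees of the core bonds to the left and to the right of the selected bond.

The number of labels is at most $\ell(K+1)^2\big((w\nu N+1)e^{2b}\big)^{K/\ell}$.

Fix all labels. The selected bonds divide the system into segments, and every operator is now a Kronecker product over these segments. So is $p$. The weights $c$ are determined by the labels. The remaining degrees must have the recorded totals, and must exceed $K/\ell$ on the core bonds that precede a selected bond. Each of these conditions concerns a single segment. Hence

$$\hat u(x)=\sum_{\lambda_1,\dots,\lambda_W}\ \prod_{a=0}^W\psi_a(\lambda_a,\lambda_{a+1};x),$$

where $\lambda_0$ and $\lambda_{W+1}$ are dummy labels and $\psi_a$ depends on a fixed run of at most $6\ell$ consecutive layers. This is a tensor train whose index holds one label and the values of the last $6w\ell$ variables.

To compute $\psi_a$ for a pair of labels, apply the factors of its segment in order. The vector has dimension at most $e^{6bw\ell}$. Its entries are power series in at most $2\ell$ variables, truncated at degree $K$ in each. Then add the coefficients allowed by the labels. This takes the stated time. ∎

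## 4 Bounds for the Windowed Expansion

Lemma 2 expresses the truncation error through values of $F$ at imaginary $z_a$. The core factors are then unitary in $L^2(\pi)$, while the other factors are contractions in $L^1(\pi)$. We need one norm that is nearly preserved by both kinds of factor.

### 4.1 Norm Bound for a Single Term

We represent a row vector $v$ by its density $f=v/\pi$. By detailed balance, $ve^{zQ_g}$ has density $e^{zQ_g}f$ for every complex $z$. Also, $\|v\|_1=\pi[|f|]$.

**Definition 4.** Let $J$ be a set of windows. Give each variable in layer $i\in\{0,\dots,3\ell\}$ of a window in $J$ the exponent

$$1+\big(\min(i,\ell,3\ell-i)/\ell\big)^2,$$

and give every other variable the exponent 1. List the variables as $y_1,y_2,\dots$ so that their exponents satisfy $r_1\ge r_2\ge\cdots$. Put

$$f_0=|f|,\qquad f_m=\pi\big[f_{m-1}^{\,r_m}\,\big|\,y_{m+1},y_{m+2},\dots\big]^{1/r_m}.$$

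The last of these functions is a number, which we denote by $\|f\|_J$.

This is a norm, and it is monotone in $|f|$. By the tower property, the order among variables of equal exponent does not matter. Moreover,

$$\pi[|f|]\le\|f\|_J\le e^{3bw\ell|J|}\,\pi[|f|]. \tag{4}$$

The first inequality is Jensen's. For the second, note that at most $3w\ell|J|$ variables have exponent above 1. Their iterated norm is at most the maximum over their joint values. By (1) and the chain rule, each joint value has conditional probability at least $e^{-3bw\ell|J|}$.

**Lemma 5.** *Let $Q_g$ be a term, killed or not, and let $\tau\ge0$. Then*

$$\|e^{\tau Q_g}f\|_J\le e^{700\,b^2\tau/\ell^2}\|f\|_J.$$

*If all variables of $A_g$ have the same exponent, the factor can be replaced by 1. If they all have exponent 2, then $e^{\mathrm i\xi Q_g}$ is an isometry for every real $\xi$.*

*Proof.* The variables of exponent 2 are integrated first. A term supported on them is self-adjoint in $L^2$ of their conditional distribution given all other variables. This proves the last claim. For the other claims, monotonicity and continuity let us assume that the term is not killed and that $f>0$.

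*Reduction to $A_g$.* The variables of $A=A_g$ have at most two exponents $r\le s$, and no variable has an exponent strictly between these. We may therefore order the variables as $I,A,O$, with those of $A$ consecutive.

Suppose that $Q_g$ allows a move from $x_A$ to $x_A'$. By (1), the ratio $\pi(x_I,x'_A,x_O)/\pi(x_I,x_A,x_O)$ equals $Q_g(x_A,x_A')/Q_g(x_A',x_A)$, and so does not depend on $x_I$. This has two consequences.

First, the move preserves the conditional distribution of $x_I$, and hence the norm used to integrate out $I$. Writing $f_I$ for the result of that integration, the triangle inequality gives

$$(e^{\tau Q_g}f)_I\le e^{\tau Q_g}f_I .$$

Second, $Q_g$ is reversible for $\mu=\pi(x_A\mid x_O)$. All atoms of $\mu$ are at least $e^{-b}$.

It thus suffices to fix $x_O$ and prove the bound for positive functions $f$ of $x_A$, in the norm

$$\|f\|=\mu[m^r]^{1/r},\qquad m=\mu[f^s\mid y]^{1/s},$$

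where $y$ denotes the variables of exponent $r$. If $r=s$, this is the norm of $L^r(\mu)$, and Jensen's inequality gives a contraction.

*The derivative.* Suppose $\delta=s-r>0$, and normalize $\|f\|=1$. Set

$$h=f/m,\qquad \varphi=f^{r-1}h^\delta,\qquad \theta=2b+\ln^+(1/f).$$

The bound on the atoms gives $m\le e^b$ and $h\le e^b$. Differentiating and using reversibility,

$$\frac d{d\tau}\|e^{\tau Q_g}f\|\Big|_{\tau=0}=\mu[\varphi\,Q_gf]=\sum_{\alpha,\beta:\ f_\alpha>f_\beta}\mu(\alpha)Q_g(\alpha,\beta)(f_\alpha-f_\beta)(\varphi_\beta-\varphi_\alpha). \tag{5}$$

Only pairs with $\varphi_\beta>\varphi_\alpha$ contribute positively. For such a pair, let $\Delta=\delta\ln(h_\beta/h_\alpha)$. Then

$$0\le(r-1)\ln(f_\alpha/f_\beta)<\Delta\le\delta\theta_\alpha,$$

where the last step uses $h_\beta\le e^b$ and $h_\alpha\ge f_\alpha e^{-b}$. It follows that

$$f_\alpha-f_\beta\le f_\alpha\min\Big(1,\frac\Delta{r-1}\Big),\qquad \varphi_\beta-\varphi_\alpha\le f_\alpha^{r-1}(h_\beta^\delta-h_\alpha^\delta)\le f_\alpha^{r-1}e^{b\delta}\Delta,$$

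with the minimum read as 1 when $r=1$.

For some $0\le i<\ell$, we have $r=1+i^2/\ell^2$ and $\delta=(2i+1)/\ell^2$. If $i=0$, then $\delta=\ell^{-2}$. If $i\ge1$, then $\delta^2/(r-1)\le9\ell^{-2}$. In both cases $b\delta\le2$ and $\theta\ge1$, so

$$(f_\alpha-f_\beta)(\varphi_\beta-\varphi_\alpha)\le9e^2\ell^{-2}f_\alpha^r\theta_\alpha^2 .$$

Jensen's inequality gives $\mu[f^r]\le1$, and $x\ln^2x\le1$ on $(0,1]$. Hence $\mu[f^r\theta^2]\le8b^2+2\le10b^2$. Exit rates are at most 1, so (5) is at most $90e^2b^2/\ell^2\le700b^2/\ell^2$. By homogeneity, this bounds the logarithmic derivative of the norm at every time. Integrating over $[0,\tau]$ completes the proof. ∎

### 4.2 Bound on the Full Expansion

**Lemma 6.** *Let $B_0=3bw\ell+1400\,b^2wt/\ell$. If $z_a$ is imaginary for $a\in J$ and equals 1 otherwise, then $\|F(z)\|_1\le e^{B_0|J|}$. Consequently,*

$$\|\hat u-\bar u\|_1\le(1+e^{B_0-B})^W-1 .$$

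*Proof.* By (4), the initial density has norm at most $e^{3bw\ell|J|}$. Likelihood factors do not increase the norm. By Lemma 5, the only other factors that can increase it belong to the $2\ell$ non-core bonds of each window in $J$. These bonds carry at most $2w\ell|J|$ terms, and each term acts for total time $t$. Lemma 5 and the first inequality in (4) now give the first claim.

Let $E_a$ denote evaluation at $z_a=1$, and let $C_aF=\int\kappa(\xi)F|_{z_a=\mathrm i\xi}\,d\xi$. By Lemma 2, applying $P(-\partial_{z_a})$ at zero agrees with $E_a-C_a$ on every function of the form (2). Thus

$$\hat u-\bar u=\sum_{J\ne\emptyset}(-1)^{|J|}\prod_{a\in J}C_a\prod_{a\notin J}E_a\,F .$$

By the first claim, the summand for $J$ has $\ell_1$ norm at most $e^{(B_0-B)|J|}$. ∎

The two parts of $B_0$ balance when $\ell$ is of order $\sqrt t$. Neither depends on the length of the system.

**Theorem 7.** *Consider a reversible system with a factored initial distribution, and any point and interval evidence of probability at least $e^{-S}$. Given $S$ and $0<\varepsilon<1$, a deterministic algorithm computes a tensor train $\hat p'$ with $\|\hat p'-p'\|_1\le\varepsilon$. Its rank and running time are at most*

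$$\exp\tilde O\Big(w\sqrt t+(w^2tS)^{1/3}+\sqrt{wS}\Big).$$

*The algorithm also returns the probability of the evidence to relative error $\varepsilon$.*

*Proof.* Let $\sigma=S/w$ and $\rho=\sqrt t+(t\sigma)^{1/3}+\sqrt\sigma$. Choose

$$\eta=\varepsilon^2/24,\qquad \ell=\lceil b\rho\rceil,\qquad B=B_0+S+\ln(2nT/\eta).$$

Since $W\le n$, Lemma 6 gives $\|\hat u-\bar u\|_1\le2\eta e^{-S}$. With Lemma 1, this yields

$$\|\hat u-u\|_1\le6\eta\|u\|_1\le(\varepsilon/4)\|u\|_1 .$$

The sum of the entries of $\hat u$ therefore estimates $\|u\|_1$ to relative error $\varepsilon/4$. Dividing $\hat u$ by this sum gives $\hat p'$, with error at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

For the size, $t\le\rho^2$ gives $B/\ell=\tilde O\big(w(1+\sigma/\rho)\big)$. Since $\sigma\le\rho^2$ and $t\sigma\le\rho^3$,

$$K/\ell=O\big(\sqrt{wtB/\ell}+B/\ell\big)=\tilde O(w\rho).$$

Lemma 3 now gives rank and time $\exp\tilde O(w\rho)$. ∎

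When $S\le wt^2$, the third term of the exponent is at most the second.

**Example.** *Run the Ising torus until $t=D$. Storing the full belief and counting events across a cut both give an exponent of order $D^2$. Without evidence, Theorem 7 gives $\tilde O(D^{3/2})$. For evidence of probability $e^{-D^2}$, rejection sampling also has exponent $D^2$, while Theorem 7 gives $\tilde O(D^{5/3})$.*

## 5 Adding Random Evidence

If sensors are spread along a long system, then $S$ grows with its length even when the readings are typical. We now show that, for evidence drawn from the model, only the density of the readings matters.

Fix a schedule of readings, with at most $k$ for each variable. A reading of variable $v$ returns a value $o$ from a finite set with probability $\omega(o\mid x_v)$. The kernel $\omega$ may depend on all earlier readings. There is no interval evidence in this section.

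**Theorem 8.** *Consider a reversible system with a factored initial distribution. Let $0\le k\le t$ and $0<\varepsilon<1$. A deterministic algorithm maps the readings to a tensor train $\hat p'$, with rank and running time at most*

$$\exp\tilde O\big(w\sqrt{(1+k)t}\big).$$

*With probability at least $1-\varepsilon$ over the readings, $\|\hat p'-p'\|_1\le\varepsilon$.*

*Proof.* Let the subscript $e$ denote a sequence of readings, and take $S=0$ and $\eta=\varepsilon^2/24$. For each word in the proof of Lemma 1, the masses of the corresponding vectors sum to 1 over $e$. That proof therefore gives $\sum_e\|u_e-\bar u_e\|_1\le4\eta$.

Next we sum the estimate of Lemma 6 over $e$. If $v$ has exponent 1, we may integrate it last, so

$$\sum_o\|\omega(o\mid x_v)f\|_J=\|f\|_J .$$

For any other $v$, the triangle inequality gives

$$\sum_o\|\omega(o\mid x_v)f\|_J\le\sum_\alpha\|1_{\{x_v=\alpha\}}f\|_J\le e^b\|f\|_J .$$

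There are at most $3w\ell k|J|$ readings of the second kind. Both estimates hold for each history of earlier readings. Induction over the factors of the product then gives, for $z$ as in Lemma 6,

$$\sum_e\|F_e(z)\|_1\le e^{B_1|J|},\qquad B_1=B_0+3bw\ell k .$$

Choose $\ell=\lceil b\sqrt t\rceil$ and $B=B_1+\ln(2nT/\eta)$. The expansion over $J$ in Lemma 6 gives $\sum_e\|\hat u_e-\bar u_e\|_1\le2\eta$.

The sequence $e$ has probability $\|u_e\|_1$. The expected value of $\|\hat u_e-u_e\|_1/\|u_e\|_1$ is therefore at most $6\eta=\varepsilon^2/4$. By Markov's inequality, this ratio is at most $\varepsilon/4$ with probability at least $1-\varepsilon$. We normalize as in Theorem 7, returning $p$ if the entries of $\hat u_e$ sum to zero.

Finally, $B/\ell=\tilde O(w(1+k))$. As $k\le t$, we get $K/\ell=\tilde O\big(w\sqrt{(1+k)t}\big)$, and Lemma 3 applies. ∎

**Example.** *Suppose that every spin of the torus is read, with noise, a bounded number of times. For any fixed $c>0$ and all $t\le D^{2-c}$, the whole posterior can be approximated in time subexponential in the number of spins.*

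## 6 Lower Bounds

Each lower bound uses $w$ independent copies of a system on a line, placed side by side. The width is $O(w)$. In the reversible constructions, the factors hidden by a tilde are polylogarithmic in $wt$. Throughout, $t$ exceeds an absolute constant, and the *rank needed* is the least rank of a tensor train within $1/2$ of $p'$ in $\ell_1$.

In each construction, the two sides of a cut come to share many random bits.

**Lemma 9.** *Let $(X,Y)\sim p'$ be the variables on the two sides of a cut. Let $\phi(Y)$ take at most $m$ values, and let $U=U(X,\phi(Y))$ and $V=V(Y)$. Suppose that an event $G$ has probability at least $0.9$, that $U=V$ on $G$, and that $\Pr(G,\,U=\alpha)\le2^{-h}$ for every $\alpha$. Then the rank needed is at least $2^h/(4m)$.*

*Proof.* An approximation of rank $R$ is a matrix of rank at most $R$, indexed by the values of $X$ and $Y$. Its pushforward under $(U,V)$ has rank at most $mR$. In entrywise $\ell_1$ norm, the pushforward is within $0.6$ of the diagonal matrix with entries $\Pr(G,\,U=\alpha)$. The entrywise norm dominates the nuclear norm. By the Eckart–Young–Mirsky theorem, the nuclear distance is at least $0.9-mR2^{-h}$. Hence $mR\ge0.3\cdot2^h$. ∎

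### 6.1 A Network of Moving Walls

**Theorem 10.** *There are CTBNs of width $O(w)$, with at most two parents and eight values per variable and with factored initial distributions, for which the rank needed is:*

1. *$\exp\Omega(w\sqrt t)$, for a reversible network with no evidence;*
2. *$\exp\tilde\Omega\big(w\sqrt t+(w^2tS)^{1/3}\big)$, for a reversible network with point evidence of probability at least $e^{-S}$, for any given $0\le S\le wt^2$;*
3. *$\exp\Omega(wt)$, for a network without detailed balance and with no evidence.*

*Proof.* Let $H$ be a multiple of 4, and let $M=400H$. Each site $j\in\{0,\dots,M\}$ holds a frozen bit $m_j$ and a color $c_j\in\{0,1,2,3\}$. If an interior site has the color of exactly one neighbor, it takes the color of the other neighbor at rate 1. The rates are symmetric, so (1) holds with uniform $\pi$ and $b=O(1)$. A layer consists of two consecutive sites from each copy.

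Initially $c_0=3$. At each odd site $j<H$, the bit $m_j$ is uniform and $c_j=1+m_j$. All other bits and colors are 0.

Say that there is a *wall* at position $j$ if $c_{j-1}\ne c_j$. The walls start at $1,\dots,H$ and perform a symmetric exclusion process, independently of the bits. The sequence of colors of the regions between the walls never changes. Let $N_j$ count the walls at positions up to $j$.

Cut the line between sites $H-1$ and $H$. The left side holds all the random bits. If $N_H\le H/2$, the right side can read the last $H/4$ of them from its colors. If $N_H=0$, it can read all $H/2$.

*Part 1.* The drift of $N_j$ is $N_{j-1}-2N_j+N_{j+1}$, with $N_0=0$ and $N_M=H$. So $\mathbb EN_H(t)/H$ is at most the probability that a symmetric walk from $H$, stopped at $0$ and $M$, is not at $0$ at time $t$. The walk stops at $M$ with probability $H/M$, and its mean stopping time is at most $HM/2$. Thus

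$$\mathbb EN_H(t)/H\le H/M+HM/(2t).$$

Take the largest $H\le\sqrt t/300$. The right side is then at most $1/200$, so $\Pr(N_H>H/2)\le0.01$.

Call a copy *successful* if $N_H\le H/2$. With probability at least $0.98$, at least half of the copies are successful. Let $\phi(Y)$ list the successful copies. Let $U$ and $V$ be the shared bits of the first $\lceil w/2\rceil$ of them, as read from the two sides. Lemma 9 gives rank at least $2^{wH/8-w-2}$.

*Part 2.* Take the largest $H\le(tS/w)^{1/3}/7$. If $H^2<t\ln t$, Part 1 already gives the claim, so assume otherwise. The evidence is that $c_H=3$ at time $t$ in every copy, which means that $N_H=0$. Given this evidence, the two sides share $wH/2$ uniform bits, and Lemma 9 applies. It remains to bound the probability of the evidence.

Let $\theta=7H/t\le1$. Consider tilted dynamics in which walls move right at rate $e^\theta$ and left at rate $e^{-\theta}$. We use the transform of Gärtner (1988). Checking the four occupancies of positions $j$ and $j+1$ shows that $Z_j=\mathbb E_\theta e^{2\theta N_j}-1$ solves

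$$\dot Z_j=e^\theta(Z_{j-1}-Z_j)+e^{-\theta}(Z_{j+1}-Z_j).$$

Put $\gamma=2\cosh\theta-2\ge\theta^2$. The function $e^{2\theta H}\big(e^{\theta j-\gamma\tau}+e^{2\theta(j-M)}\big)$ of site $j$ and time $\tau$ solves the same equation. It dominates $Z$ initially and at both ends. By the maximum principle,

$$Z_H(t)\le e^{3\theta H-\theta^2t}+e^{4\theta H-2\theta M}\le2e^{-28H^2/t}.$$

Therefore $\Pr_\theta(N_H\ge1)\le Z_H(t)/(2\theta)\le1/2$.

At most $2H$ moves are available at any time. Each adds at most $\theta^2$ per unit time to the KL-divergence of the tilted path law from the original one. The total divergence is thus at most $2H\theta^2t=98H^3/t$. Data processing for the event $N_H=0$ gives

$$-\ln\Pr(N_H=0)\le2\big(98H^3/t+\ln2\big)\le200H^3/t\le S/w .$$

Multiplying over the copies proves Part 2. The cubic cost agrees with the current fluctuations computed by Derrida and Gerschenfeld (2009).

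*Part 3.* Allow the walls to move only to the right, and take the largest $H\le t/5$. Until the first wall reaches position $M$, the walls move as the first $H$ particles of a totally asymmetric exclusion process started from a step. With probability tending to 1, that wall does not reach $M$ by time $t$. The number of particles of that process that cross the step by time $t$ is $t/4+o(t)$ almost surely (Rost, 1981). Hence $\Pr(N_H=0)\to1$, and we conclude as in Part 1. ∎

### 6.2 A Network of Relayed Bits

Passive sensors cannot make anything move faster. They can nevertheless extend correlations, because a reported parity joins two short links into a longer one. The next construction borrows this idea from key relays in cryptography.

**Theorem 11.** *For $0\le k\le t$, there are a reversible system of width $O(w)$ and a schedule of at most $k$ readings per variable, as in Section 5, with the following property. With probability at least $0.9$ over the readings, the rank needed is $\exp\tilde\Omega\big(w\sqrt{(1+k)t}\big)$.*

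*Proof.* Let $q=\lceil C\ln(wt)\rceil$ for a large constant $C$. If $k<5$ or $t<16q$, Part 1 of Theorem 10 suffices. Otherwise set

$$\rho=\min\big(\lfloor k/5\rfloor,\lfloor t/(16q)\rfloor\big),\qquad \ell=\big\lfloor\sqrt{t/(16q\rho)}\big\rfloor,\qquad \Delta=8q\ell^2 .$$

*The system.* The line consists of blocks $-\rho,\dots,-1,1,\dots,\rho$, each with $\ell$ sites. A site is a single variable. It holds a frozen memory bit, $q$ stationary tokens, and one token on each of $q$ tracks. A token carries a bit and a tag from a set of size $\lceil(wt)^C\rceil$.

Adjacent tokens on a track swap at rate $1/(4q)$. Each token is refreshed at rate $1/\Delta$, and then receives a uniform bit and tag. We start from the uniform distribution, for which (1) holds with $b=O(\ln^2(wt))$.

There are $\rho$ rounds, each of length $2\Delta$, and they end by time $t$. A token is *useful* in a round if it is refreshed in the first half and not in the second. This has probability $c_0=(1-1/e)/e$, independently for each token and independently of the motion.

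*Matchings.* For two adjacent blocks, join $j$ in the left block to $j'$ in the right block if a useful token is at $j$ at the midpoint of the round and at $j'$ at its end. We claim that this graph very likely has a perfect matching.

For symmetric exclusion particles $Y_i$ started at distinct sites, and for bounded $f\ge0$, one has $\mathbb E\prod_if(Y_i)\le\prod_i\mathbb Ef(Y_i)$, where the right side refers to single random walks (Liggett, 1985, Proposition VIII.1.7). Let $A$ and $A'$ be subsets of the left and right blocks. Apply the inequality backward in time from $A'$, with $f=1-c_01_A$. In time $\Delta$, a single walk moves to any given site within distance $2\ell$ with probability $\Omega(1/\ell)$. The tracks are independent, so for an absolute constant $c>0$,

$$\Pr(\text{no edge between }A\text{ and }A')\le e^{-cq|A||A'|/\ell}.$$

By Hall's theorem, it suffices to exclude this event for all pairs with $|A|+|A'|=\ell+1$. Grouping these pairs by the smaller size $s$, the failure probability is at most $2\sum_{s\ge1}\ell^{2s}e^{-cqs/2}$.

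Let $G$ be the event that all these matchings exist, that every site has a useful stationary token in every round, and that all tags ever drawn are distinct. For large $C$, a union bound over all copies gives $\Pr(G)\ge0.99$. The event $G$ does not depend on the bits.

*The readings.* In round $i$, every site reports its tags at the start, the midpoint and the end. On $G$, these reports identify the useful tokens and the graphs above. There are two further readings.

- At the midpoint, the bits of the tokens with new tags at a site form the *group* of that site. In blocks $\pm i$, the memory bit is added to the group. The site reports all pairwise parities within its group.
- At the end, perfect matchings between consecutive blocks from $-i$ to $i$ are chosen as a function of the tags. For each matched pair $(j,j')$, site $j'$ reports the parity of one of its useful stationary tokens and a useful token that came from $j$.

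If a required token or matching does not exist, the reading is a dummy value.

On $G$, the matchings form $\ell$ disjoint paths from block $-i$ to block $i$. The readings determine the parity of the two memory bits at the ends of each path. Flipping all bits in the groups along one path changes no reading and preserves probability. Given the readings and $G$, the $w\rho\ell$ memory bits left of the center are therefore uniform, and they can be computed from the memory bits on the right.

By Markov's inequality, $\Pr(G\mid\text{readings})\ge0.9$ with probability at least $0.9$. For such readings, Lemma 9 gives rank at least $2^{w\rho\ell-2}$. Finally, $\rho\ell=\Omega(\sqrt{kt}/q)$. ∎

## 7 Conclusion

Under detailed balance, the logarithm of the size of an accurate factored belief grows at most as the square root of time, up to logarithmic factors. This holds at any coupling strength and does not require the system to mix. Evidence speeds up the growth by an amount that we have determined, both for typical readings and for unlikely evidence. Since sparse vectors and mixtures of products are tensor trains, the lower bounds apply to those representations too.

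The algorithm has two limitations. It computes the belief from the stored evidence rather than recursively, and its output may contain negative entries, of total size at most $\varepsilon$. We do not know whether nonnegative tensor trains can attain the same exponents.
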